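# Order-Optimal Welfare Guarantees for Agentic Recommendation: How Much Unsteady Exaggeration Can Users Tolerate?

Claude

*Autonomous unpublished manuscript*

## Abstract

A user agent that compares competing platforms must discount exaggerated reports using only the items it consumes. Zheng et al. (2026) analyze an agent that averages past overstatement and chooses by a logit rule at temperature $\nu$. They assume that each platform's overstatement stays in a range of width $\delta$, and their loss bound contains the term $\delta/(2\nu)$.

We strengthen this theorem for the same mechanism. For every reporting profile, the loss relative to the best available items is at most $\sigma+\nu\log n+n/(\eta T)$, with $n$ platforms, $T$ rounds and averaging rate $\eta$. The quantity $\sigma\le\delta$ is an exponential average of the fluctuation in consumed overstatement. Under the range assumption, we determine the worst-case distortion up to a universal constant, jointly in $n,T,\nu,\eta$ and $\delta$. Under the same assumption, the tuned mechanism is within a constant factor of the best user agent with personal feedback. When each user has a uniformly best platform, we also bound the loss in every Nash equilibrium with no restriction on reporting.

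## 1. Introduction

A personal agent can collect offers from many platforms and choose among them for its user. The offers come with descriptions written by the platforms, and only the chosen offer is ever checked. Whether the larger choice set helps depends on how well the agent corrects those descriptions from this thin feedback.

Zheng et al. (2026) model this interaction. Their agent subtracts an exponential average of observed overstatement from each report and makes a logit choice. Suppose each platform's overstatement toward each user varies by at most $\delta$. Their main theorem then bounds the distortion, relative to logit choice on true values, by

$$
\frac{n\Psi(\nu,\eta)}{T}+\frac{\delta}{2\nu},\qquad\text{where }\Psi(\nu,\eta)\le\frac1{\nu\eta}. \tag{1}
$$

Picking out a good item requires a low temperature, but (1) is vacuous once $\nu\le\delta/2$. An arbitrarily rare large discrepancy also forces $\delta$ to be large. The authors leave open whether the dependence on $\eta,\nu,\delta$ is necessary and whether another agent could do better. We therefore ask: *How much variation in overstatement can a user tolerate and still benefit from competition?*

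Our main theorem replaces the range $\delta$ by an average $\sigma\le\delta$ over consumption events. It holds for every admissible profile and is informative when $\sigma$ is small. It implies (1), and its error under the range assumption tends to at most $\delta+n/(\eta T)$ as $\nu\to0$. If the best available items beat the original platform by $G$ on average, every $\delta<G$ is tolerable at a low enough temperature and a long enough horizon. In a simple market with this advantage, (1) can certify only $\delta=O(G^2/\log n)$, whatever the temperature.

The new distortion bound has the right order. For every choice of the five parameters, we construct a market and a prescribed reporting profile of range $\delta$ that attain it up to a universal constant. We also compare with all agents that receive the same feedback. Their best worst-case loss relative to the best available items is $(1-1/n)\delta+O(n/T)$, and the tuned mechanism is within a constant factor at every horizon.

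A last result requires steady reporting from only one reference platform. When each user has a platform that is best by a fixed margin, it gives a guarantee for every Nash equilibrium. In the base controlled market of Zheng et al., it raises the certified net gain from $0.094$ to $0.407$, against their observed $0.466$.

## 2. Related Work

**Agentic recommendation markets.** Hong et al. (2026) study platform competition and user-specific reputations in experiments with language-model agents. The closest work is Zheng et al. (2026), whose Theorem 4.3 is the only earlier general distortion bound we know for this mechanism. The model, the budget $\Psi$, and the idea of charging loss to consumption events are theirs. Their cold-start example shows that a horizon linear in $n$ is needed for this mechanism. Two of our lower-bound constructions extend it.

**Strategic reports and verification.** Kleine Buening et al. (2024) obtain equilibrium guarantees for strategic contextual bandits by excluding arms that misreport. Our equilibrium corollary uses the standard comparison with a truthful deviation, which they also use. Dai et al. (2025) design allocation rules with costly audits. In the decision auctions of Oesterheld et al. (2023), bidders who overpromise lose virtual wealth, so one reliable bidder secures a reward guarantee. Proposition 4.8 is an analogue for exponential averaging with logit choice.

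**Bias correction and selective feedback.** Errors under a constant-step correction telescope, a fact used by Gibbs and Candès (2021) and Angelopoulos et al. (2025). Here this controls only the average error of consumed items. An overcorrected platform may go unsampled, which is the hot stove effect of Denrell and March (2001). We control it through the reweighting identity of Zwanzig (1954) and a convexity bound on the records. To convert divergence into utility, we use the $O(\log^2 n)$ second moment of surprisal, whose variance is studied sharply by Reeb and Wolf (2015).

**Randomized selection under uncertainty.** Mastin et al. (2014) study randomized minimax regret with interval data. Our comparison agent uses the sparsemax rule of Martins and Astudillo (2016). Its one-round analysis resembles the quadratic regret calculation of Goldberg et al. (2026) for clipped linear lotteries. In our setting, the locations of the intervals must also be learned from consumption.

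## 3. A Model of Recommendation with Credibility Assessment

We use the model of Zheng et al. (2026), with $m$ users, $n\ge2$ platforms and $T\ge1$ rounds. Logarithms are natural.

**Resources and reports.** In round $t$, platform $i$ offers user $j$ an item of value $r_{ji,t}\in[0,1]$. The joint law of the values is arbitrary but does not depend on reporting policies. The platform picks an intensity $\lambda_{i,t}\in[0,1]$ and reports
$$A_{ji,t}=r_{ji,t}+\lambda_{i,t}(1-r_{ji,t}).$$
Its *gap* is $d_{ji,t}=A_{ji,t}-r_{ji,t}\in[0,1]$.

**Platform policies.** An admissible policy may randomize and may use the queries, the platform's own current items, and its own history. It cannot anticipate users' choice randomness. If user $j$ selects platform $I_{j,t}$, platform $i$ earns
$$J_i=\mathbb E\sum_{j,t}\mathbf 1\{I_{j,t}=i\}\,r_{ji,t}.$$

**Choice and credibility assessment.** Each user agent holds records $\omega_{ji,t}$, initially zero, and forms scores $S_{ji,t}=A_{ji,t}-\omega_{ji,t}$. Given the pre-choice state, it selects $i$ with probability $p_{ji,t}\propto\exp(S_{ji,t}/\nu)$, where $\nu>0$. It observes only the selected value and updates
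$$
\omega_{ji,t+1}=\omega_{ji,t}+\eta\,\mathbf 1\{I_{j,t}=i\}(d_{ji,t}-\omega_{ji,t}),\qquad 0<\eta\le1. \tag{2}
$$
*Calibrated* choice uses $p^0_{ji,t}\propto\exp(r_{ji,t}/\nu)$.

**Definition 3.1 (Utilities).** Let $\iota_j$ be user $j$'s original platform. Define $U_T$, $U_T^0$, $B_T$ and $M_T$ by applying $\frac1{mT}\sum_{j,t}\mathbb E$ to, respectively,
$$
\sum_i p_{ji,t}r_{ji,t},\qquad \sum_i p^0_{ji,t}r_{ji,t},\qquad r_{j\iota_j,t},\qquad \max_i r_{ji,t}.
$$

The earlier theorem needs the following condition. We impose it only where stated.

**Assumption 3.2 (Bounded gap amplitude).** For a deterministic $\delta\in[0,1]$, almost surely $|d_{ji,s}-d_{ji,t}|\le\delta$ for all $j,i$ and $s,t\le T$.

Throughout, $\rho=1-\eta$, $0^0=1$, and
$$\Psi=\Psi(\nu,\eta)=\sum_{k\ge0}\bigl(1-e^{-\rho^k/\nu}\bigr)\le\frac1{\nu\eta}.$$

## 4. Welfare Analysis

Write
$$
\mathsf{Access}_T=M_T-B_T,\qquad \mathsf{Gain}_T=U_T^0-B_T,\qquad \mathsf{Distortion}_T=U_T^0-U_T.
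$$
Then $\mathsf{Access}_T\ge\mathsf{Gain}_T$ and $U_T-B_T=\mathsf{Gain}_T-\mathsf{Distortion}_T$. We first define the variation that matters, then bound its cost from above and below.

### 4.1 Variation along consumption

**Definition 4.1 (Consumed fluctuation).** Let $\sigma\ge0$ solve
$$
\cosh\frac{\sigma}{\nu}=\frac1{mT}\,\mathbb E\left[\sum_{j,i}\ \min_{\mu\in[0,1]}\ \sum_{t:\,I_{j,t}=i}\cosh\frac{2(d_{ji,t}-\mu)}{\nu}\right]. \tag{3}
$$

The right side averages $mT$ terms that are each at least one, so $\sigma$ is defined for every profile. Taking $\mu$ at the midpoint of each gap range shows that $\sigma\le1$ always, and that
$$\sigma\le\delta\quad\text{under Assumption 3.2}.$$
Unlike $\delta$, the quantity $\sigma$ weights each discrepancy by how often it is consumed. It depends on both the policies and the mechanism.

### 4.2 Welfare protection at every temperature

Set
$$
\beta=\min\Bigl\{1,\frac n{\eta T}\Bigr\},\qquad
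\theta=\min\Bigl\{1,\frac1\nu,\frac{n\Psi}T\Bigr\},\qquad
\Lambda(x)=\min\Bigl\{1,\nu\log\frac{en}x\Bigr\}.
$$
Let $\mathcal E(s)=\min\{\mathcal E_1(s),\mathcal E_2(s)\}$, where
$$
\begin{aligned}
\mathcal E_1(s)&=\min\Bigl\{s,\frac{s^2}\nu\Bigr\}+\Lambda(1)\min\Bigl\{1,\sinh\frac s\nu\Bigr\}+\beta+\theta\Lambda(\theta),\\
\mathcal E_2(s)&=\theta+\frac12\sinh\frac s\nu .
\end{aligned} \tag{4}
$$

**Theorem 4.2 (Finite-horizon welfare guarantee).** *For every market and every admissible profile,*
$$
\boxed{\;U_T-B_T\ \ge\ \mathsf{Access}_T-\min\Bigl\{\sigma,\frac{\sigma^2}\nu\Bigr\}-\nu\log n-\beta\;} \tag{5}
$$
*and*
$$
\boxed{\;|\mathsf{Distortion}_T|\le\mathcal E(\sigma).\;} \tag{6}
$$
*Under Assumption 3.2, both bounds hold with $\delta$ in place of $\sigma$, and also*
$$|\mathsf{Distortion}_T|\le\theta+\tanh\frac{\delta}{2\nu}. \tag{7}$$

Inequality (7) implies (1) at all parameter values. The larger improvement is at low temperature. As $\nu\to0$, $\mathcal E_1(\delta)$ tends to $\delta+\beta$, whereas (1) diverges unless $\delta=0$ and $\eta=1$.

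**Why the inverse temperature disappears.** The errors of consumed scores telescope, so each user receives the total score of the selected items up to $n/\eta$. The remaining risk is a good item with a depressed score. Reweighting expresses that risk as an exponential moment of *consumed* errors, which convexity bounds by (3). A small error can change a low-temperature choice completely, but it moves probability mainly between items of similar value. Appendix A gives the proof.

**When users benefit.** Rearranging (5) gives a sufficient horizon.

**Corollary 4.3 (A budget for user benefit).** *Suppose Assumption 3.2 holds and $\mathsf{Access}_T\ge G>\delta$. Then $U_T\ge B_T$ whenever*
$$
\nu\le\frac{G-\delta}{2\log n}\qquad\text{and}\qquad T\ge\frac{2n}{\eta(G-\delta)}.
$$

For comparison, take $n\ge4$ and constant values: $G\le\frac12$ at the original platform, $2G$ at one entrant, and zero elsewhere. Calibrated gain is at most $G$, and it is positive only if $\nu<2G/\log(n-2)$. Thus (1) certifies a benefit only if $\delta<4G^2/\log(n-2)$. Corollary 4.3 covers every $\delta<G$.

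The theorem also covers gaps with full range and light tails. No independence is needed.

**Corollary 4.4 (Light-tailed gaps).** *Suppose there are constants $\mu_{ji}\in[0,1]$ and $s>0$ with $\mathbb E\,e^{u(d_{ji,t}-\mu_{ji})}\le e^{u^2s^2/2}$ for all $u\in\mathbb R$ and all $j,i,t$. Then $\sigma\le\nu\log(2n)+2s^2/\nu$. If $\nu=s/\sqrt{\log(2n)}$, then*
$$U_T\ge M_T-4s\sqrt{\log(2n)}-\beta .$$

With bounded amplitude, each individual user is also protected on the realized path.

**Proposition 4.5 (Realized utility).** *Under Assumption 3.2, for each user $j$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$,*
$$
\frac1T\sum_t\Bigl(\max_i r_{ji,t}-r_{jI_{j,t},t}\Bigr)\le\delta+\nu\log n+\frac{n/\eta+\nu\log(1/\alpha)}T .
$$

**Why the average is exponential.** A polynomial moment cannot replace (3) uniformly in $\nu$. Take $\eta=1$, $\nu=1/(8\log T)$, and two platforms with constant values $\frac12$ and $\frac14$. Let the first report $1$ in round one, and let all other reports be truthful. It is selected in round one with probability at least $1-T^{-6}$. Its score is then zero until its next selection, which has probability at most $T^{-2}$ per round. Distortion tends to $\frac14$, although every time-averaged positive power of the gaps tends to zero.

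### 4.3 The cost of variation and verification

The bound (6) gives the worst case in every parameter regime.

**Theorem 4.6 (Matching lower bound).** *For all $n\ge2$, $T\ge1$, $\nu>0$, $\eta\in(0,1]$ and $\delta\in[0,1]$, there is a one-user market with values i.i.d. across rounds, and an admissible profile satisfying Assumption 3.2, such that*
$$\mathsf{Distortion}_T\ge\frac{\mathcal E(\delta)}{1200}.$$
*Hence the worst-case distortion under Assumption 3.2 is $\Theta(\mathcal E(\delta))$, with universal constants.*

The first two terms of $\mathcal E_1$ arise when the better platforms change at random and the worse ones exaggerate. The last two are verification costs that occur even with constant gaps (Appendix B). The profiles are prescribed, and we do not claim that they are equilibria.

We next allow any user agent. Let $m=1$, and consider randomized rules that know $n,T,\delta$ and observe queries, reports and consumed values. Let $\mathcal V$ be the infimum over these rules of the worst-case value of $M_T-U_T$ under Assumption 3.2.

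**Theorem 4.7 (Optimality across user agents).**
$$
\max\Bigl\{\Bigl(1-\frac1n\Bigr)\delta,\ \frac14\min\Bigl\{1,\frac nT\Bigr\}\Bigr\}
\ \le\ \mathcal V\ \le\
\Bigl(1-\frac1n\Bigr)\delta+\min\Bigl\{1,\frac nT\Bigr\}.
$$
*Under Assumption 3.2, the mechanism of Section 3 with $\eta=1$ and $\nu\le1/(T\log n)$ satisfies $M_T-U_T\le10\,\mathcal V$, without knowing $\delta$.*

In one market from the proof, $\mathsf{Access}_T=(1-1/n)\delta$ and every agent obtains exactly $B_T$. Thus the condition $G>\delta$ is within a factor $1-1/n$ of what any agent needs to guarantee a strict benefit.

### 4.4 Unrestricted rivals and equilibrium reporting

When one platform has a value advantage, only its own gap needs to be steady. Let $P_{ji}=\frac1T\sum_t\Pr(I_{j,t}=i)$.

**Proposition 4.8 (One steady platform).** *Fix a user $j$ and a platform $k$. Suppose that almost surely $r_{jk,t}-r_{ji,t}\ge\gamma_i$ for all $i\ne k$ and $t$, and $d_{jk,s}-d_{jk,t}\le\delta'$ for all $s\le t$. Whatever the other platforms report, for every $c\ge0$ and $i\ne k$,*
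$$
(1+c)P_{ji}\le e^{\,c-(\gamma_i-\delta')/\nu}\,P_{jk}+\frac1{\nu\eta T}. \tag{8}
$$

Any platform can achieve $\delta'=0$ by reporting truthfully. Incentives can therefore take the place of the reporting restriction.

**Corollary 4.9 (Equilibrium welfare in separated markets).** *Suppose each user $j$ has a fixed platform $k_j$ whose value exceeds all others by at least $\gamma>0$, almost surely in every round. If no platform can raise $J_i$ by more than $\varepsilon$ through an admissible deviation, then*
$$
U_T\ge M_T-(n-1)\Bigl(e^{-\gamma/(2\nu)}+\frac2{\gamma\eta T}\Bigr)-\frac{n\varepsilon}{mT}.
$$

## 5. Numerical Certificates

We run no new simulations. We evaluate Proposition 4.8 in the controlled market of Zheng et al. (2026, Appendix E.6).

**Setup.** Values lie within $0.01$ of $0.4$ at the original platform, of $h$ at a preferred platform, and of $0.1$ elsewhere. Intensities lie in $[1-a,1]$, and $(\nu,\eta,T)=(0.1,0.2,4096)$. The preferred platform's gap has range $\delta'=0.02+a(0.99-h)$. Put
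$$
\begin{aligned}
W&=(h-0.4)+(n-2)(h-0.1),\\
X&=e^{-10(h-0.42-\delta')}\bigl[(h-0.4)+(n-2)(h-0.1)e^{-3}\bigr].
\end{aligned}
$$
Appendix D shows that, for every $c\ge0$,
$$
U_T-B_T\ge h-0.42-\frac{e^cX+W/81.92}{1+c+e^cX/(h-0.1)}. \tag{9}
$$

**Table 1.** Net gain around the base setting $(n,h,a)=(16,0.9,0.05)$. In the first seven rows, the earlier certificates and observed gains come from Table 4 of Zheng et al. (2026). New certificates are rounded down.

| Setting | Earlier certificate | Certificate (9) | $c$ | Observed |
|---|---:|---:|---:|---:|
| Base | 0.094 | **0.407** | 2 | 0.466 |
| $n=4$ | 0.137 | **0.459** | 1 | 0.491 |
| $n=32$ | 0.036 | **0.343** | 2 | 0.433 |
| $h=0.60$ | −0.305 | **0.020** | 0.5 | 0.120 |
| $h=0.75$ | −0.084 | **0.225** | 1 | 0.301 |
| $a=0$ | 0.316 | **0.408** | 2 | 0.465 |
| $a=0.10$ | −0.129 | **0.406** | 2 | 0.466 |
| $a=1$ | negative | **0.377** | 1 | not reported |

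**All seven reported settings are now certified.** Three of them had no positive certificate before. The last row shows that the base market benefits users under every reporting profile.

## 6. Discussion and Conclusion

Exponential averaging with logit choice is more robust than (1) suggests. Under bounded amplitude, its worst-case distortion is of order $\mathcal E(\delta)$. With suitable parameters, no agent with the same feedback improves on its worst-case loss by more than a constant factor. Without that assumption, the upper bounds hold in terms of the consumed fluctuation $\sigma$.

The results retain exact feedback, scalar reports and exogenous resources. The fluctuation $\sigma$ need not be small, and we do not certify the broad synthetic or Amazon experiments of Zheng et al. The constant in Theorem 4.6 is not optimized. Corollary 4.9 does not assert that an equilibrium exists, and equilibrium welfare without a uniform value margin remains open.

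## Appendix A. Proofs of the Welfare Guarantees

**Notation.** Let $N_{ji,t}$ count user $j$'s selections of platform $i$ before round $t$. Define the score error and split it as follows:
$$
\xi_{ji,t}=d_{ji,t}-\omega_{ji,t},\qquad
z_{ji,t}=\min\{(\xi_{ji,t})_+,\ \rho^{N_{ji,t}}\},\qquad
y_{ji,t}=\xi_{ji,t}-z_{ji,t}.
$$
Thus $S=r+y+z$ with $z\ge0$, and all these quantities are determined by the pre-choice state. For any bounded array $f$ determined by that state, put
$$
\langle f\rangle=\frac1{mT}\sum_{j,t}\mathbb E\sum_i p_{ji,t}f_{ji,t}
=\frac1{mT}\,\mathbb E\sum_{j,t}f_{jI_{j,t},t}.
$$
An overline denotes $\frac1{mT}\sum_{j,t}\mathbb E$ of a quantity indexed by user and round.

### A.1 Accounting along consumption

**Lemma A.1.**

*(a) For each pair $(j,i)$, pathwise, $\sum_{t:I_{j,t}=i}\xi_{ji,t}\le1/\eta$. Moreover $\langle\xi\rangle\le\beta$.*

*(b) $\langle z\rangle\le\beta$ and $\langle1-e^{-z/\nu}\rangle\le\theta$.*

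*(c) $\langle\cosh(y/\nu)\rangle\le\cosh(\sigma/\nu)$.*

*(d) Under Assumption 3.2, $|y_{ji,t}|\le\delta$ and $\xi_{ji,t}\ge-\delta$ for all $j,i,t$.*

*Proof.* By (2), the sum in (a) equals $\omega_{ji,T+1}/\eta\le1/\eta$. Summing over pairs and using $\xi\le1$ gives $\langle\xi\rangle\le\beta$.

At a consumption preceded by $k$ others of the same pair, $z\le\rho^k$. So each pair contributes at most $1/\eta$ to the sum of $z$, and at most $\Psi$ to the sum of $1-e^{-z/\nu}$. Together with $z\le1$ and $1-e^{-z/\nu}\le\min\{1,1/\nu\}$, this proves (b).

For (c) and (d), fix a trajectory, a pair and $\mu\in[0,1]$. Let $x_0,x_1,\dots$ be the pair's successive consumed gaps minus $\mu$. For $l<k$, put $a_{kl}=\eta\rho^{k-1-l}$. Then
$$\sum_{l<k}a_{kl}=1-\rho^k,\qquad\sum_{k>l}a_{kl}\le1 .$$
After $k$ consumptions, the record equals $\mu(1-\rho^k)+\sum_{l<k}a_{kl}x_l$. In any such round, $z$ is the point of $[0,\rho^k]$ nearest to $\xi$, and $\mu\rho^k$ lies in that interval. If the current gap is $d$, it follows that
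$$
|y|\le|\xi-\mu\rho^k|=\Bigl|(d-\mu)-\sum_{l<k}a_{kl}x_l\Bigr|. \tag{10}
$$
Taking $\mu$ at the midpoint of the gap range proves $|y|\le\delta$. Since $\xi\ge y$, (d) follows.

Let $\phi(u)=\cosh(u/\nu)-1$. This function is even and convex, increases with $|u|$, and vanishes at zero. Let $y_k$ be the value of $y$ at the consumption indexed by $k$, where $d-\mu=x_k$. The expression inside (10) is a convex combination of $2x_k$, the points $-2x_l$, and $0$, with weights $\frac12$, $\frac12a_{kl}$ and $\frac12\rho^k$. Hence
$$
\phi(y_k)\le\tfrac12\phi(2x_k)+\tfrac12\sum_{l<k}a_{kl}\,\phi(2x_l).
$$
Summing over $k$ gives $\sum_k\phi(y_k)\le\sum_k\phi(2x_k)$. The left side does not depend on $\mu$. Minimize over $\mu$ on each trajectory, sum over pairs, and take expectations to obtain (c). ∎

### A.2 Divergence from calibrated choice

Let $\mathrm{KL}=\sum_i p_i\log(p_i/p_i^0)$ for one user and round.

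**Lemma A.2.** $\ \nu\,\overline{\mathrm{KL}}\le\min\{\sigma,\sigma^2/\nu\}+\beta$.

*Proof.* Since $p_i^0\propto p_ie^{-\xi_i/\nu}$,
$$\mathrm{KL}=\log\sum_i p_ie^{-\xi_i/\nu}+\frac1\nu\sum_i p_i\xi_i .$$
Jensen's inequality gives $\nu\,\overline{\mathrm{KL}}\le\nu\log\langle e^{-\xi/\nu}\rangle+\langle\xi\rangle$. Pointwise,
$$
e^{-\xi/\nu}\le e^{-y/\nu}=2\cosh(y/\nu)-e^{y/\nu}\le2\cosh(y/\nu)-1+\frac{z-\xi}\nu .
$$
Put $H=2\cosh(\sigma/\nu)-1\ge1$. Lemma A.1(c) gives $\langle e^{-\xi/\nu}\rangle\le H+(\langle z\rangle-\langle\xi\rangle)/\nu$. Using $\log(H+u)\le\log H+u/H$ and Lemma A.1(a,b),
$$
\nu\,\overline{\mathrm{KL}}\le\nu\log H+\frac1H\langle z\rangle+\Bigl(1-\frac1H\Bigr)\langle\xi\rangle\le\nu\log H+\beta .
$$
Finally, $H\le e^{\sigma/\nu}$ and $H\le\cosh^2(\sigma/\nu)\le e^{\sigma^2/\nu^2}$. ∎

### A.3 From divergence to utility

For a positive probability vector $q$ on $[n]$, write $L_i(q)=\min\{1,\nu\log(e/q_i)\}$. We set $0\cdot\Lambda(0)=0$.

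**Lemma A.3.** *Suppose $0\le w_i\le q_i$ for all $i$, and let $w=\sum_iw_i$.*

*(a) $\sum_iw_iL_i(q)\le w\Lambda(w)$.*

*(b) If $\sum_iw_i^2/q_i\le s^2$ with $s\ge0$, then $\sum_iw_iL_i(q)\le\Lambda(1)\min\{1,s\}$.*

*Proof.* For (a), assume $w>0$. By Jensen's inequality,
$$\sum_i\frac{w_i}w\log\frac e{q_i}\le\log\Bigl(\frac ew\sum_i\frac{w_i}{q_i}\Bigr)\le\log\frac{en}w .$$
Together with $L_i\le1$, this proves (a).

The function $x\mapsto\log^2(ex)$ is concave on $[1,\infty)$. Hence $\sum_iq_i\log^2(e/q_i)\le\log^2(en)$, and so $\sum_iq_iL_i(q)^2\le\Lambda(1)^2$. Also $\sum_iw_i^2/q_i\le\min\{1,s^2\}$. The Cauchy–Schwarz inequality gives (b). ∎

**Lemma A.4 (One-round comparison).** *Fix a pre-choice state for one user and put*
$$
\ell=\sum_i(p_i^0-p_i)r_i,\quad
v=\sum_ip_i(1-e^{-z_i/\nu}),\quad
C=\sum_ip_i\cosh\frac{y_i}\nu,\quad s=\sqrt{C^2-1}.
$$
*Then*
$$|\ell|\le v+\frac s2, \tag{11}$$
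$$|\ell|\le\nu\,\mathrm{KL}+\Lambda(1)\min\{1,s\}+v\Lambda(v). \tag{12}$$
*If all $|y_i|\le\delta$, then also $|\ell|\le v+\tanh(\delta/(2\nu))$.*

*Proof.* We use one identity twice. If $q'_i\propto q_ie^{-y_i/\nu}$, then
$$
\sum_i\frac{(q_i-q_i')^2}{q_i'}
=\Bigl(\sum_iq_ie^{y_i/\nu}\Bigr)\Bigl(\sum_iq_ie^{-y_i/\nu}\Bigr)-1
\le\Bigl(\sum_iq_i\cosh\frac{y_i}\nu\Bigr)^2-1. \tag{13}
$$

*Displaced probability.* Let $p_i'\propto p_ie^{-y_i/\nu}$, and set
$$u_i=(p_i-p_i^0)_+,\qquad v_i=p_i(1-e^{-z_i/\nu}),\qquad w_i=(p_i-p_i')_+ .$$
We have $p_i^0\propto p_i'e^{-z_i/\nu}$ with normalizing sum at most one. Thus $p_i^0\ge p_i'e^{-z_i/\nu}$, which gives
$$u_i\le v_i+w_i. \tag{14}$$
By (13), $\sum_i(p_i-p_i')^2/p_i'\le s^2$. Consequently
$$\sum_iw_i=\frac12\sum_i|p_i-p_i'|\le\frac s2,\qquad\sum_i\frac{w_i^2}{p_i}\le s^2 .$$
The first bound is Cauchy–Schwarz, and the second uses $p_i>p_i'$ whenever $w_i>0$. Values lie in $[0,1]$, so $|\ell|\le\sum_iu_i$. This proves (11).

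If all $|y_i|\le\delta$, the log-odds of any nonempty proper subset under $p$ and $p'$ differ by at most $2\delta/\nu$. On an interval of that length, the logistic function increases by at most $\tanh(\delta/(2\nu))$. This bounds $\sum_iw_i$ and proves the last claim.

*Upper bound on $\ell$.* Let $\Delta_i=\max_kr_k-r_i$. Since $p_i^0\le e^{-\Delta_i/\nu}$,
$$0\le\Delta_i\le\min\{1,\nu\log(1/p_i^0)\}. \tag{15}$$
Put $\kappa_i=p_i\log(p_i/p_i^0)-p_i+p_i^0\ge0$, so that $\sum_i\kappa_i=\mathrm{KL}$. When $u_i>0$,
$$u_i\log(p_i/p_i^0)\le p_i\log(p_i/p_i^0)=\kappa_i+u_i .$$
With (15), this gives $u_i\Delta_i\le\nu\kappa_i+\nu u_i\log(e/p_i)$. Since also $u_i\Delta_i\le u_i$, we get $u_i\Delta_i\le\nu\kappa_i+u_iL_i(p)$. By (14),
$$
\ell=\sum_i(p_i-p_i^0)\Delta_i\le\nu\,\mathrm{KL}+\sum_i(v_i+w_i)L_i(p).
$$
Apply Lemma A.3(a) to $(v_i)$ and Lemma A.3(b) to $(w_i)$. This bounds $\ell$ by the right side of (12).

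*Upper bound on $-\ell$.* Let $Z=1-v>0$ and $\tilde p_i=p_ie^{-z_i/\nu}/Z$. Then $p_i\ge Z\tilde p_i$ and $p_i^0\propto\tilde p_ie^{-y_i/\nu}$. With $\tilde w_i=Z(p_i^0-\tilde p_i)_+\le p_i^0$,
$$(p_i^0-p_i)_+\le vp_i^0+\tilde w_i .$$
Moreover $Z\sum_i\tilde p_i(\cosh(y_i/\nu)-1)\le C-1$. Applying (13) with $q=\tilde p$ and $q'=p^0$,
$$
\sum_i\frac{\tilde w_i^2}{p_i^0}\le(Z+C-1)^2-Z^2=(C-1)(C-1+2Z)\le s^2 .
$$
By (15), $\Delta_i\le L_i(p^0)$. Lemma A.3 with $q=p^0$ now yields
$$-\ell\le\sum_i(vp_i^0+\tilde w_i)L_i(p^0)\le v\Lambda(v)+\Lambda(1)\min\{1,s\}. \qquad∎$$

### A.4 Proof of Theorem 4.2

By (15), in every round,
$$
\sum_ip_i\Delta_i\le\nu\sum_ip_i\log\frac1{p_i^0}
=\nu\,\mathrm{KL}+\nu\sum_ip_i\log\frac1{p_i}\le\nu\,\mathrm{KL}+\nu\log n .
$$
The left side averages to $M_T-U_T$. Lemma A.2 gives (5).

Lemma A.1 gives $\overline v\le\theta$ and $\overline C\le\cosh(\sigma/\nu)$. The functions $\sqrt{C^2-1}$ and $\min\{1,\sqrt{C^2-1}\}$ are concave and nondecreasing on $[1,\infty)$. The same holds for $v\Lambda(v)=\min\{v,\nu v\log(en/v)\}$ on $[0,1]$. We also have $|\mathsf{Distortion}_T|\le\overline{|\ell|}$.

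By Jensen's inequality, averaging (11) gives the bound $\mathcal E_2(\sigma)$. Averaging (12) and applying Lemma A.2 gives $\mathcal E_1(\sigma)$. This proves (6).

Both error terms are nondecreasing in $\sigma$, so $\delta$ may replace it under Assumption 3.2. Inequality (7) follows from Lemma A.1(d) and the last claim of Lemma A.4. ∎

### A.5 Consequences

*Proof of Corollary 4.3.* Each of $\nu\log n$ and $\beta$ is at most $(G-\delta)/2$. Substitute in (5). ∎

*Proof of Corollary 4.4.* In (3), choose $\mu=\mu_{ji}$ and extend the inner sum to all rounds. This gives
$$\tfrac12e^{\sigma/\nu}\le\cosh(\sigma/\nu)\le n\,e^{2s^2/\nu^2},$$
which is the first claim. By (5), $M_T-U_T\le2\nu\log(2n)+2s^2/\nu+\beta$. Substitute the stated temperature. ∎

*Proof of Proposition 4.5.* Suppress $j$ and let $R_t=\max_iS_{i,t}-S_{I_t,t}$. By Lemma A.1(a,d), pathwise,
$$\sum_t\bigl(\max_ir_{i,t}-r_{I_t,t}\bigr)\le T\delta+\frac n\eta+\sum_tR_t .$$
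Given the pre-choice history, $e^{R_t/\nu}$ has mean $n\max_ip_{i,t}\le n$. Hence $\mathbb E\exp(\sum_tR_t/\nu)\le n^T$. By Markov's inequality, $\sum_tR_t\le\nu T\log n+\nu\log(1/\alpha)$ with probability at least $1-\alpha$. ∎

## Appendix B. Matching the Distortion Bound

All constructions have one user and a constant query. They fit the vector model of Zheng et al. by taking scalar items whose relevance is the item itself. In each round, $g$ *good* platforms have value $\Delta\in(0,1]$ and report truthfully. The other $b=n-g$ platforms are *bad* and have value zero. The calibrated odds of choosing a bad platform are
$$X=\frac bg\,e^{-\Delta/\nu}.$$
Write $D$ for the distortion. We use $1-e^{-x}\ge\frac12\min\{1,x\}$ for $x\ge0$.

### B.1 Three preliminary bounds

**Lemma B.1 (Group sizes).** *Let $\pi\in(0,1]$ and $\Delta=\min\{1,\nu\log(n/\pi)\}$. Then $\Lambda(\pi)\le\frac52\Delta$, and some $g\ge1$ gives $b\ge n/3$ and $\pi/6\le X\le1$.*

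*Proof.* The first claim follows from $n/\pi\ge2$ and $1+1/\log2<\frac52$.

Put $E=e^{\Delta/\nu}\in(1,n/\pi]$ and $g=\lceil n/(1+E)\rceil$. Then $X\le1$ and $b\ge\lfloor n/2\rfloor\ge n/3$. If $g=1$, then $X=(n-1)/E\ge\pi/2$. Otherwise $n/(1+E)>1$, so $g\le2n/E$ and $X\ge1/6$. ∎

**Lemma B.2 (Rotating market).** *Draw the good set uniformly and independently in each round. Let bad platforms use an intensity $\delta_0\le\min\{\delta,\Delta\}$. Then Assumption 3.2 holds and, with $X'=Xe^{\delta_0/\nu}$,*
$$D\ge\Delta\,(1-e^{-\delta_0/\nu})\,\frac{X'}{(1+X)(1+X')}.$$

*Proof.* Each platform uses only its own current value, and every gap lies in $\{0,\delta_0\}$. Condition on the records, which are independent of the current good set. The share
$$Y=\frac{\sum_{i\text{ good}}e^{-\omega_i/\nu}}{\sum_ie^{-\omega_i/\nu}}$$
has mean $g/n$. With $R=e^{(\Delta-\delta_0)/\nu}\ge1$, a good platform is chosen with probability $RY/(RY+1-Y)$. This is concave in $Y$, so its mean is at most $gR/(gR+b)=1/(1+X')$. The calibrated probability is $1/(1+X)$. Subtract and multiply by $\Delta$. ∎

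**Lemma B.3 (Static market).** *Fix the good set and let bad platforms always report $1$, so that all gaps are constant. Suppose $X\le1$. For $\kappa\in(0,\frac12]$, put*
$$K=\#\{k\ge0:\rho^k\ge\kappa\},\qquad X'=X\,\frac{1+e^{\kappa/\nu}}2 .$$
*Then $K\ge1/(2\eta)$ and*
$$D\ge\frac\Delta4\cdot\frac{\kappa}{\kappa+2\nu}\cdot\min\Bigl\{\frac{X'}{1+X'},\ \frac{Kb}{2T}\Bigr\}.$$

*Proof.* The bound on $K$ follows from $\rho^k\ge1-k\eta\ge\frac12$ for $0\le k\le1/(2\eta)$.

A bad platform consumed $k$ times has score $\rho^k$. The actual odds of a bad choice are therefore
$$X_t=\frac Xb\sum_{i\text{ bad}}\exp(\rho^{N_{i,t}}/\nu)\ge X .$$
With $P_t=X_t/(1+X_t)$, the conditional distortion in round $t$ is
$$
\Delta\Bigl(P_t-\frac X{1+X}\Bigr)=\Delta P_t\,\frac{1-X/X_t}{1+X}\ge0. \tag{16}
$$

Call a round *early* if at most $Kb/2$ bad consumptions precede it. Early rounds form an initial segment. In an early round, at least half the bad platforms have been consumed fewer than $K$ times, so $X_t\ge X'\ge X(1+\kappa/(2\nu))$. From (16) and $X\le1$,
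$$D\ge\frac{\Delta}{2T}\cdot\frac\kappa{\kappa+2\nu}\,Q,\qquad Q=\mathbb E\sum_{t\le T,\ t\text{ early}}P_t .$$

Let $\mathcal A$ be the event that round $T$ is early. Then $Q\ge\Pr(\mathcal A)\,TX'/(1+X')$. Being early is determined before the choice, so $Q$ is also the expected number of bad consumptions in early rounds. Outside $\mathcal A$ that number exceeds $Kb/2$, so $Q\ge\Pr(\mathcal A^c)Kb/2$. One of the two events has probability at least $\frac12$, which proves the lemma. ∎

### B.2 Proof of Theorem 4.6

We use one market for each term of $\mathcal E_1(\delta)$. Let $D^*$ be the largest distortion among them. If $\delta=0$, the first two terms vanish and their markets are omitted.

*First term.* Apply Lemma B.2 with $\Delta=\delta_0=\delta$ and $g=\lceil n/2\rceil$. Then $X\le X'=b/g\in[\frac12,1]$, so the last factor in the lemma is at least $X'/(1+X')^2\ge\frac29$. Hence
$$\min\{\delta,\delta^2/\nu\}\le9D^*. \tag{17}$$

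*Second term.* Take $\Delta$ and $g$ from Lemma B.1 with $\pi=1$. Apply Lemma B.2 with $\delta_0=\min\{\delta,\nu\log n\}$. The last factor is at least $X/(1+X)^2\ge\frac6{49}$. Also
$$1-e^{-\delta_0/\nu}=\min\{1-e^{-\delta/\nu},\,1-1/n\}\ge\tfrac12\min\{1,\delta/\nu\}.$$
Thus $D^*\ge\frac3{49}\Delta\min\{1,\delta/\nu\}$. Since $\Lambda(1)\le\frac52\Delta$ and $\min\{1,\sinh x\}\le\frac65\min\{1,x\}$,
$$\Lambda(1)\min\{1,\sinh(\delta/\nu)\}\le49D^*. \tag{18}$$

*Third term.* Apply Lemma B.3 with $\Delta=\kappa=\frac12$ and $g=\lceil n/2\rceil$. Then
$$X'\ge\frac b{2g}\ge\frac14,\qquad\frac{Kb}{2T}\ge\frac n{12\eta T},\qquad\frac\kappa{\kappa+2\nu}\ge\frac15\min\Bigl\{1,\frac1\nu\Bigr\}.$$
The minimum in the lemma is at least $\beta/12$. Hence
$$\beta\min\{1,1/\nu\}\le480D^*. \tag{19}$$

*Fourth term, for $\nu\le1$.* Take $\Delta$ and $g$ from Lemma B.1 with $\pi=\theta$. Apply Lemma B.3 with $\kappa=\nu/2$. Since $\rho^K<\nu/2$,
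$$\Psi\le K+\frac{\rho^K}{\nu\eta}\le K+\frac1{2\eta}\le2K .$$
So $Kb/(2T)\ge n\Psi/(12T)\ge\theta/12$. Also $X'/(1+X')\ge X/2\ge\theta/12$. Thus $D^*\ge\Delta\theta/240$, and
$$\theta\Lambda(\theta)\le600D^*. \tag{20}$$

*Combining the terms.* If $\nu\le1$, adding (17)–(20) gives $\mathcal E_1(\delta)\le1138D^*$.

If $\nu>1$, then $\theta\le\beta/\nu\le480D^*$ by (19). In this case $\Lambda(1)=1$ and $\sinh(\delta/\nu)<2$, so (18) gives $\frac12\sinh(\delta/\nu)\le49D^*$. Hence $\mathcal E_2(\delta)\le529D^*$. In both cases $D^*\ge\mathcal E(\delta)/1200$. ∎

## Appendix C. Arbitrary User Agents

We prove Theorem 4.7.

**Lower bounds.** For $\delta>0$, use the rotating market with $g=1$ and $\Delta=\delta_0=\delta$. Every report equals $\delta$, and the good platform is independent of all the agent's observations. Thus $U_T=B_T=\delta/n$, while $M_T=\delta$.

Next give value one to a uniformly random platform, fixed for all rounds, and value zero to the rest. Let all reports equal one, so that gaps are constant. Conditional on the agent's private randomness, its choices follow a fixed sequence until it finds the good platform. It has found that platform by round $t$ with probability at most $t/n$. Therefore
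$$M_T-U_T\ge\frac1T\sum_{t\le T}\Bigl(1-\frac tn\Bigr)_+ .$$
This is at least $\frac12$ if $T<n$. Otherwise it equals $(n-1)/(2T)\ge n/(4T)$.

**Upper bound.** Let $\hat d_i$ be the largest gap consumed so far from platform $i$, or zero if there is none. Put $l_i=A_i-\hat d_i$. Assumption 3.2 gives $r_i\le l_i+\delta$, and always $r_i\ge l_i-(d_i-\hat d_i)_+$.

For $\delta>0$, choose $i$ with the sparsemax probability $q_i=(l_i-\tau)_+/\delta$, where $\tau$ makes the probabilities sum to one. Then $l_k\le\tau+\delta q_k$ for every $k$, and $\sum_iq_il_i=\tau+\delta\sum_iq_i^2$. For a best platform $k$,
$$
\begin{aligned}
\sum_{i\ne k}q_i(r_k-r_i)
&\le l_k-\sum_iq_il_i+\delta(1-q_k)+\sum_iq_i(d_i-\hat d_i)_+\\
&\le\delta\Bigl(1-\sum_iq_i^2\Bigr)+\sum_iq_i(d_i-\hat d_i)_+ .
\end{aligned}
$$
For $\delta=0$, choosing a maximizer of $l_i$ gives the same bound.

The first term is at most $(1-1/n)\delta$. The second is the expected increase of $\sum_i\hat d_i$ in this round. That sum increases by at most one per round and at most $n$ in total. Averaging over rounds proves the upper bound.

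**The mechanism of Section 3.** With the stated parameters, (5) gives
$$M_T-U_T\le\delta+2\min\{1,n/T\}\le2\mathcal V+8\mathcal V,$$
by the two lower bounds. ∎

## Appendix D. Reference Platforms and Equilibria

*Proof of Proposition 4.8.* Suppress $j$. The record of platform $k$ is a convex combination of zero and its earlier gaps, so $\xi_{k,t}\ge-\delta'$. In each round,
$$p_ie^{-\xi_i/\nu}=p_k\,e^{(r_i-r_k-\xi_k)/\nu}\le p_k\,e^{-(\gamma_i-\delta')/\nu}.$$
Multiply by $e^c$ and use $e^{c-u}\ge1+c-u$ with $u=\xi_i/\nu$. This gives
$$(1+c)p_i\le e^{\,c-(\gamma_i-\delta')/\nu}p_k+\frac{p_i\xi_i}\nu .$$
By Lemma A.1(a), $\mathbb E\sum_tp_{i,t}\xi_{i,t}\le1/\eta$. Averaging over rounds proves (8). ∎

*Proof of Corollary 4.9.* Let platform $k$ deviate to $\lambda_{k,t}\equiv0$. Proposition 4.8 applies to the resulting process with $\delta'=0$, however the rivals react. Take $c=\gamma/(2\nu)$. For each user with $k_j=k$ and each $i\ne k$,
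$$P_{ji}\le\zeta:=e^{-\gamma/(2\nu)}+\frac2{\gamma\eta T}.$$
Values are at most one, and the deviation does not change their law. Hence
$$J_k+\varepsilon\ge\sum_{j:\,k_j=k}\Bigl(\sum_t\mathbb E\max_ir_{ji,t}-T(n-1)\zeta\Bigr).$$
Sum over $k$ and use $\sum_kJ_k=mTU_T$. ∎

*Proof of (9).* Fix a user and let $k$ be the preferred platform. Its gap lies in $[(1-a)(0.99-h),\,1.01-h]$, which has width $\delta'$. Its value margins are $h-0.42$ over the original platform and $h-0.12$ over the others.

Let $w_i=h-0.4$ for the original platform and $w_i=h-0.1$ for the other rivals. Put $\mathcal L=\sum_{i\ne k}w_iP_{ji}$. The lower endpoints of the value supports show that the user's average utility is at least $h-0.01-\mathcal L$. The original platform yields at most $0.41$.

Since $\mathcal L\le(h-0.1)(1-P_{jk})$, multiplying (8) by $w_i$ and summing gives
$$(1+c)\mathcal L\le e^cX\Bigl(1-\frac{\mathcal L}{h-0.1}\Bigr)+\frac W{\nu\eta T},$$
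with $X$ and $W$ as in Section 5. Solve for $\mathcal L$, substitute $\nu\eta T=81.92$, and average over users. ∎
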